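# How Fast Can a Population Agree on a Word? An Optimal Scaling Law for Neutral In-Context Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Populations of language-model agents can settle on a shared name even when no agent prefers one. Existing scaling laws describe this process for restricted families of learning rules. Here we determine the best that any label-symmetric rule can do. We consider $N$ well-mixed agents who hear one of $K$ labels at a time from anonymous speakers and keep the last $H$ labels in context. For $K\ge N$ and $H\ge\log^2N$, we prove that the optimal consensus time is
$$\Theta\Big((N/\log N)^{1/4}+\sqrt{N/\log N}\,/H\Big)$$
population rounds. For $\log^4N\le K<N$ and the same range of $H$, we determine it within a factor $O(\log^2N)$. With unlimited context it is $\min(K^{1/3},N^{1/4})$ up to logarithms. The lower bound shows that memetic drift is an unavoidable first stage, whatever the agents' computing power. The matching protocol uses a common clock and breaks the square-root barrier known for memoryless majority rules. The same threshold governs communication. Before it, an agent cannot learn a bit that every other agent knows. Shortly after consensus, one agent can tell a bit to everyone.

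## 1 Introduction

Before a group can reason together, its members need signals that they all recognize. Naming games study how such signals arise from pairwise exchanges [2, 3], and populations of large language models (LLMs) form conventions in these games [4]. Tanaka [1] explained this with Quantized Simplex Gossip (QSG), in which a listener moves its belief a fraction $\alpha$ toward a sampled label. Sampling noise, called *memetic drift*, then produces agreement. The mean-field consensus time is of order $N/\alpha^2$ rounds, where a round is the time in which an agent hears about one message.

An LLM need not follow this linear rule. It can count repetitions in its context, play a role, or carry out an agreed strategy. This leaves a basic question open. Is drift a property of one learning rule, or must every population without a shared vocabulary pass through it? If it must, how soon can intelligent agents do better?

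The strongest related results come from distributed computing. The 3-Majority dynamics takes $\widetilde\Theta(\min(K,\sqrt N))$ rounds [5, 6]. D'Amore, Rybicki, Shimizu, Shiraga and Vacus [7] treat memoryless neutral rules with any sample size. For $K\le N$ they show that $\widetilde\Theta(\sqrt K)$ samples per agent is optimal in that class. The DéjàVu rule [8] uses memory to act on the first repeated opinion. Given an initial plurality, it is competitive with every fixed sample size. Polylogarithmic time is possible when messages may carry an "undecided" flag [9], but that flag is itself a shared convention. We know of no earlier polynomial lower bound for arbitrary neutral rules with memory.

The square root is the birthday bound: a typical agent must hear about $\sqrt K$ labels before it hears one twice. However, a population need not wait for its typical agent. A few agents hear a repetition much earlier. If they keep saying that label while everyone else copies, their observation spreads. We show that this mechanism is optimal.

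The paper contains four results.

1. **A drift bound for all neutral learners.** Until an explicit time, no label becomes more than a constant factor more common than the leading label under plain copying. Weak sampling biases do not change this (Theorem 1).
2. **The optimal scaling law.** A clocked protocol with context $H\ge\log^2N$ matches the bound up to a constant when $K\ge N$, and up to $O(\log^2N)$ when $K\ge\log^4N$ (Theorems 2 and 3).
3. **The onset of communication.** The same time scale is needed to transmit one bit (Theorem 4).
4. **A bandwidth transition.** With two labels per message and $K\ge N^2$, logarithmic time suffices (Theorem 5).

## 2 Modeling: Neutral In-Context Learners

We keep the pairing and the one-label channel of QSG and let the learning rule be arbitrary.

**Interactions.** There are $N$ agents and $K\ge2$ labels. Each ordered pair $(S,L)$ of distinct agents interacts at the times of an independent Poisson process of rate $1/N$. One unit of time is a *round*. The speaker $S$ draws a label from its belief $x_S\in\Delta^{K-1}$, and the listener $L$ records the label and the time.

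**Context and side information.** The record of agent $i$ starts with a private initial label, stamped with time $0$. The initial labels are independent and uniform. The *context* consists of the last $H$ entries of the record, where $1\le H\le\infty$.

Each agent also has side information $\xi_i$. The vector $(\xi_i)$ is independent of the initial labels and the interactions, and is otherwise arbitrary. It may contain identities, shared randomness, or private evidence.

**Neutrality.** The belief of agent $i$ at time $\tau$ is
$$x_i(\tau)=f_i(\tau,\xi_i,\text{context}),$$
where $f_i$ is any measurable function, possibly depending on $N,K,H$. The population is *neutral* if permuting the labels in the context permutes the belief in the same way. Crawford and Haller [10] used this kind of symmetry to model the absence of a common language.

Hard QSG is neutral, with $H=\infty$, at every adaptation rate and temperature. Any LLM becomes neutral if the labels are renamed at random on each call.

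**Explicit assumptions.** The model imposes four restrictions.

- **A1. Well-mixed pairs.** Agents do not choose their partners.
- **A2. One label per message.** A speaker cannot stay silent or identify itself.
- **A3. Listener-only updates.** Speaking does not change an agent's record.
- **A4. Neutrality.** No label is distinguished in advance.

Theorem 1 also allows a violation of A4. A population has *bias at most $h$* if each message is drawn from some distribution $\tilde x$ with $\tilde x_k\le e^h x_{S,k}$ for all $k$. An adversary who sees the entire past may choose $\tilde x$. This includes the external field of [1]. All other results take $h=0$.

**Macroscopic observables.** As in [1], we track the mean belief $\bar x=N^{-1}\sum_i x_i$ and the polarization $U=\|\bar x\|_2^2$. The *optimal consensus time* is
$$\tau_{\rm opt}(N,K,H)=\inf\{\tau:\ \text{some neutral population has }\Pr[U(\tau)\ge0.9]\ge1/2\}.$$

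Throughout, $N$ is sufficiently large. The letters $c,C$ denote positive absolute constants that may change between occurrences. "With high probability" means with probability $1-o(1)$, uniformly in $K$ and $H$.

## 3 Analysis and Scaling Laws

### 3.1 One parameter marks the end of drift

Define
$$d(\tau)=\frac1K+\frac{\tau\log N}{N},\qquad \Lambda(\tau)=\tau\,\min(H,\tau)^2\,d(\tau).$$
The *drift scale* $d(\tau)$ is the order of the leading label's frequency after $\tau$ rounds of plain copying.

The following heuristic explains $\Lambda$. In a window of $W=\min(H,\tau)$ messages, a fraction of order $W^2d^2$ of the agents hear the leading label twice. If they repeat it for $W$ rounds, its frequency gains about $W^3d^2$. Its relative growth rate is therefore $W^2d$ per round, and $\Lambda$ is the growth accumulated over $\tau$ rounds.

Let $\tau_*$ be the unique solution of $\Lambda(\tau_*)=1$. Then $\tau_*>1$ and
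$$\tau_*\asymp\min\left\{K^{1/3}+\frac K{H^2},\ \ \Big(\frac N{\log N}\Big)^{1/4}+\frac{\sqrt{N/\log N}}{H}\right\}.\tag{1}$$

### 3.2 No neutral learner outruns drift

> **Theorem 1 (Universal drift bound).** There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. Suppose that $\tau\ge\log N$, $\Lambda(\tau)\le c_0$ and $h\tau\le1$, and fix $s\le\tau$. In every neutral population with bias at most $h$, with probability at least $1-1/N$,
> $$U\le\max_k\bar x_k\le C_0\,d(\tau)$$
> at time $s$ and at every earlier interaction, with beliefs evaluated before the update.

*Proof.* See Appendix A.1.

The theorem holds for every $K$ and $H$, including populations with a designated leader.

The proof traces labels backward, as in the coalescing dual of the voter model [11]. A general learner has no such dual, because what it copies depends on which entries of its context agree. We bound the probability of each pattern of agreements forward in time. This compares the true genealogy with a neutral one, at a cost of $e^{O(\Lambda+h\tau)}$ per lineage.

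### 3.3 Rare witnesses are enough for consensus

In the *witness protocol*, each agent displays one label at a time and says that label when asked. There are three stages.

1. **Drift.** Every agent displays the last label it heard.
2. **Epochs.** An epoch of width $w$ has two halves of $w$ rounds each.
   - In the *listening* half, displays are frozen. An agent becomes a *witness* for $k$ if it hears $k$ exactly twice and no other label more than once.
   - In the *broadcast* half, each witness displays its repeated label throughout. All other agents copy what they hear.
3. **Finish.** Displays are frozen for $C\log N$ rounds. Each agent then adopts the label it heard most often in that period.

The widths decrease on a fixed schedule, given in Appendix A.2.

Several ingredients have precedents: copying to reduce the number of opinions [12], acting on repetitions [8], stubborn agents among copiers [13], and alternating selection with spreading [9]. The difference here is that a listener cannot tell a witness from a copier.

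> **Theorem 2 (The witness protocol reaches the bound).** Let $H\ge\log^2N$. There are neutral policies, identical for all agents and using the clock and the values $N,K,H$, under which with high probability all agents display the same label
>
> (a) after $O(\tau_*\log^2N)$ rounds, for every $K$ and from any initial labels;
>
> (b) after $O(\tau_*)$ rounds, if $K\ge N$ and the initial labels are independent and uniform.

*Proof.* See Appendix A.2.

> **Theorem 3 (Optimal scaling law).** If $H\ge\log^2N$ and $K\ge\log^4N$, then
> $$c\,\tau_*\le\tau_{\rm opt}\le C\,\tau_*\log^2N .$$
> If moreover $K\ge N$, then
> $$\tau_{\rm opt}=\Theta\left(\Big(\frac N{\log N}\Big)^{1/4}+\frac{\sqrt{N/\log N}}{H}\right).$$

*Proof.* Theorem 2 gives the upper bounds. For the lower bound, take $\tau=c_0\tau_*$. Then $\Lambda(\tau)\le c_0$, and (1) gives $\tau\ge\log N$. Theorem 1 applies at every $s\le\tau$, and $C_0d(\tau)\le C_0/\tau<0.9$. When $K\ge N$, we have $d(\tau)\asymp\tau\log N/N$ for $\tau\ge1$, so $\tau_*$ has the order of the second expression in (1). ∎

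For large vocabularies, the optimal time falls in proportion to $1/H$ until $H$ reaches $(N/\log N)^{1/4}$. A longer context gains at most a constant factor.

### 3.4 Communication begins at the same threshold

Agents might hope to exchange evidence without first agreeing on a name. This is also impossible before the threshold. Let $B$ be a fair bit, drawn together with the side information.

> **Theorem 4 (Onset of communication).**
>
> (a) Suppose that $\tau\ge\log N$ and $\Lambda(\tau)\le c_0$, and that $\xi_i$ is independent of $B$. All other agents may know $B$. In every neutral population, any guess made from $\xi_i$ and the context of agent $i$ at a fixed time $s\le\tau$ equals $B$ with probability at most $1/2+1/\tau$.
>
> (b) Let $H\ge\log^2N$, and suppose that one agent knows $B$. The protocols of Theorem 2 can be extended by $3\log N$ rounds so that, with high probability, every agent learns $B$.

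*Proof.* See Appendix A.3.

### 3.5 A second label removes the barrier

In the Top-$m$ channel of [1], a message consists of $m$ independent draws from the speaker's belief. In QSG, passing from $m=1$ to $m=2$ doubles the mean-field consensus time. For optimal learners it changes the time from polynomial to logarithmic.

> **Theorem 5 (Bandwidth transition).** Replace A2 by the Top-2 channel, and let $K\ge N^2$ and $H\ge\log^2N$. For every fixed $\delta\in(0,1)$, some neutral policy, identical for all agents, reaches $U=1$ within $O(\delta^{-2}\log N)$ rounds with probability at least $1-\delta$.

*Proof.* See Appendix A.4.

Whether the two labels of a message are equal does not depend on their names. The channel therefore supplies one shared signal from the start.

## 4 Discussion and Conclusion

The results separate two parts of the picture in [1]. The linear dependence of consensus time on $N$ belongs to the QSG update, and better learners reduce the exponent to $1/4$. The initial drift stage belongs to the channel. Under A1–A4 with a large vocabulary, no strategy avoids it, and an agent learns almost nothing from the others while it lasts.

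The bounds are asymptotic, the constants are not optimized, and we report no experiments. They also depend on the assumptions. Two-way exchanges, identified speakers and structured networks are not covered. Neither are agents who can all sort the labels alphabetically, since they already share a convention.

The protocol uses a common clock, and we do not know whether a natural clock-free rule performs as well. One candidate is QSG with greedy decoding and small $\alpha$. Roughly, it says the most recent label unless some label occurred twice among the last $1/\alpha$ messages. Whether it reaches consensus in $N^{1/4+o(1)}$ rounds is open.

## Appendix A. Proofs for Neutral In-Context Learners

### A.1 Proof of Theorem 1: comparison with a neutral genealogy

Fix the side information. Set $C_0=100e^{19}$, $c_0=2^{-14}/C_0$, and
$$d=d(\tau),\quad p=C_0d,\quad \ell=\lceil15\tau\rceil,\quad w=\min(H,\ell),\quad r=\lceil5\log N\rceil .$$
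Since $\ell\le16\tau$, the hypotheses give
$$\tau\le\sqrt N,\qquad w\le K/2,\qquad 4pw^2\ell\le1,\qquad h\ell\le16.\tag{2}$$

**Chains are short.** Call the interactions before time $s$ *steps*, and number them $1,\dots,n$. Step $u$ has speaker $S_u$, listener $L_u$ and message $y_u$. We identify each step with the entry it adds to the listener's record.

A *chain* is a sequence of steps $u_1>u_2>\cdots$ with $L_{u_{a+1}}\in\{L_{u_a},S_{u_a}\}$. Let $\mathcal G$ be the event that no chain has $\ell$ steps. Counting chains in expectation gives
$$\Pr(\mathcal G^c)\le\frac{(N\tau)^\ell}{\ell!}\Big(\frac2N\Big)^{\ell-1}\le N\Big(\frac{2e\tau}{\ell}\Big)^\ell\le Ne^{-\ell}\le N^{-14}.$$

On $\mathcal G$, each agent listens fewer than $\ell$ times. Condition on the times and listeners of all steps, and assume that they have this property. Every context then has at most $w$ entries. Given the past, each speaker is still uniform among the $N-1$ agents other than the listener. We do not condition on $\mathcal G$.

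**Pointers and actions.** The *pointer* of step $u$ is the latest entry equal to $y_u$ in the listener's context just before the step. It is *null* if there is no such entry. The equalities within a context are generated by the pointers that stay inside that context.

Two contexts with the same time stamps and the same equalities differ by a permutation of labels. By neutrality, drawing from a belief therefore amounts to choosing one of the following *actions*:

- copy the last occurrence of some label in the context;
- *invent* a label, uniformly among those absent from the context.

For a given agent and time, the law $\nu$ of the action depends only on the pointers of the entries in its context. Since $w\le K$, every assignment of pointers generates a realizable pattern of equalities, and so defines such a law.

**Probes.** For $t\le n$, let $\bar x^{(t)}$ be the mean belief at step $t$ before the update. Let $\bar x^{(n+1)}=\bar x(s)$. Write $E_t$ for the event that $\max_k\bar x_k^{(u)}\le p$ for all $u<t$. We will show that, for every $t$ and $k$,
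$$\mathbb E\big[(\bar x^{(t)}_k)^r;\ E_t\cap\mathcal G\big]\le\frac{(p/e)^r}{Kd}.\tag{3}$$

At checkpoint $t$, perform $r$ independent *probes*. Each selects a uniform agent as its speaker and draws from that agent's belief, without bias and without any update. The left side of (3) is the probability that $E_t\cap\mathcal G$ holds and all probes return $k$.

**Tracing the probes backward.** Order the items as follows: initial entries first, then steps, then probes. Start with the $r$ probes *pending*. Repeatedly remove the latest pending item and process it.

- For an initial entry, test whether its label is $k$. Call this item a *root*.
- For a step, read its pointer. If the pointer is not null, make its target pending.
- For a probe, or a step with null pointer, perform a *jump*. Read the speaker, then the pointers of all entries in that speaker's context, then the action. If the action copies an entry, make that entry pending. If it invents, test whether the label is $k$, and call this item a *root*.

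A *merger* occurs when an entry made pending is already pending. The procedure rejects if a test fails or if it would process more than $r\ell$ steps and probes. Otherwise it accepts when nothing is pending.

An accepting run with $M$ mergers has $r-M\ge1$ roots. It makes at most $r\ell$ jumps and reads at most $r\ell(w+1)$ pointers.

The steps traced from any one probe form a chain, and they all carry that probe's label. Hence the procedure accepts whenever $\mathcal G$ holds and all probes return $k$.

**The probability of one run.** Fix the complete list of answers in an accepting run. It imposes one constraint on each item that was examined. We bound the probability that $E_t$ and all these constraints hold by multiplying conditional probabilities in chronological order. At step $u$ we may assume the earlier constraints and the inequality $\max_k\bar x^{(u)}_k\le p$, since the past determines them.

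| Constraint | Conditional probability at most |
|---|---|
| An initial entry equals $k$ | $1/K$ |
| A step has a specified non-null pointer | $e^hNp/(N-1)\le2p$ |
| A step has a null pointer, and nothing else was read | $1$ |
| A step is a jump with specified speaker and action $A$ | $e^h\nu(A)/(N-1)$ |
| A probe has specified speaker and action $A$ | $\nu(A)/N$ |

The second row holds because the message must equal one label determined by the past. In the last two rows, the run specifies all pointers in the speaker's context. These belong to earlier steps, so $\nu(A)$ is a number fixed by the run. If the action invents, the requirement that the label be $k$ contributes a further factor of at most $1/(K-w)\le2/K$.

**An ideal experiment.** Now answer the procedure's questions with fresh randomness, giving the same answer to any repeated question.

- A pointer is null with weight $1$ and takes each of its at most $w$ other values with weight $2p$.
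- Speakers are uniform, excluding the listener in the case of a step.
- Actions have law $\nu$.
- All root tests succeed.

The normalizing constant for each pointer is at most $1+2pw$. Comparing probabilities run by run and using (2), we obtain
$$\Pr(\text{accept},E_t)\le e^{hr\ell}(1+2pw)^{r\ell(w+1)}\,\mathbb E_{\rm id}\big[(2/K)^{r-M};\text{accept}\big]\le e^{17r}\,\mathbb E_{\rm id}\big[(2/K)^{r-M};\text{accept}\big].\tag{4}$$

**Mergers are rare.** Say that an agent *owns* the entries in its record. Call a jump a *collision* if its speaker owns a pending entry. Consider the quantity
$$\#\text{mergers}+\#\text{pending entries}-\#\text{owners of pending entries}.$$
It starts at zero. It increases only at collisions, and then by at most one. Hence $M$ is at most the number of collisions.

In the ideal experiment, each jump is a collision with conditional probability at most $r/(N-1)$. Put $\beta=r\ell/(N-1)\le100\tau\log N/N$. Then
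$$\Pr_{\rm id}(M\ge j)\le\binom{r\ell}{j}\Big(\frac r{N-1}\Big)^j\le\frac{(r\beta)^j}{j!}\le e^r\beta^j .$$
The expectation in (4) is therefore at most
$$e^r\sum_{j=0}^{r-1}(2/K)^{r-j}\beta^j\le e^r\,\frac2K\,(100d)^{r-1}.$$
This proves (3).

Apply Markov's inequality and sum over $k$. The probability that $\mathcal G$ holds and the bound first fails at checkpoint $t$ is at most $e^{-r}/d\le N^{-4}$. There are at most $N\ell\le16N^{3/2}$ checkpoints, so the total failure probability is at most $1/N$. ∎

### A.2 Proof of Theorem 2: analysis of the witness protocol

We first allow agents their whole record, and check the context length at the end. Each agent also pretends to hear its own display at the times of a private Poisson process of rate $1/N$. It then samples a uniform member of the whole population at rate $1$. Write $p_k$ for the fraction of agents displaying $k$, and put $P=\max_kp_k$.

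#### The schedule

Let $A$ be a large absolute constant, chosen last. The drift stage lasts $\tau_0=A\tau_*\log^2N$ rounds in case (a), and $\tau_0=A\tau_*$ rounds in case (b). By (1), $\log N\le\tau_0\le\sqrt N$. In case (b) we also have $\tau_0\ge N^{0.22}$.

Choose $\rho_0\in(d(\tau_0)/200,\ d(\tau_0)/100]$ such that $1/(6\rho_0)$ is a power of two. The epochs are grouped into *levels* $a=0,1,\dots$ with targets $\rho_a=2^a\rho_0$, ending at $\rho_a=1/6$. There are $O(\log N)$ levels. A level with target $\rho$ uses the parameters
$$w=\tfrac1{100}\min(H,\rho^{-1/3}),\qquad \gamma=(1+w)w^2\rho,\qquad \sigma=\frac{1+w}N .$$
Note that $w\ge1/100$ and $\gamma\le2\cdot10^{-4}$.

A *short* level has $\lceil3000/\gamma\rceil$ epochs of width $w$. A *long* level has $\lceil C_1\gamma^{-1}\log^2N\rceil$ more, where $C_1$ is the constant in Lemma 4. In case (a), all levels are long. In case (b), those with $2^a<\log^6N$ are short and the rest are long.

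The equation $\Lambda(\tau_*)=1$ implies $\tau_*^3d(\tau_*)\ge1$ and $\tau_*H^2d(\tau_*)\ge1$. At level $a$ we therefore have
$$w/\gamma\le1/(w^2\rho_a)\le C2^{-a/3}\tau_*.$$
In both cases the levels last at most $C\tau_0/A$ rounds in total, with $C$ independent of $A$. Thus the protocol has the claimed duration. Since $\rho_0\ge\tau_0\log N/(200N)$, we also obtain
$$\Sigma:=\sum_{\rm epochs}\sigma\le\frac{C\rho_0}{A\log N},\qquad Nw^2\rho^2\ge cA\log N\ \text{ at every level}.\tag{5}$$
In particular, $\sigma\le\rho$.

#### The drift stage

**Lemma 1.** With high probability, $P\ge d(\tau_0)/100$ after the drift stage. In case (b), with high probability at most $N^{-c}/d(\tau_0)$ labels have $p_k\ge d(\tau_0)/250$.

*Proof.* Group the agents into *families* according to the initial entry from which their display descends. Traced backward, $j$ lineages merge at rate $j(j-1)/N$. The time to reach $q$ lineages has mean $N/q-1$ and variance $O(N^2/q^3)$. By Chebyshev's inequality, the number $Q$ of families lies in $[N/(2\tau_0),\,2N/\tau_0]$ with high probability.

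Kingman's formula [14, Theorem 1] gives the following. Conditional on $Q$, the family sizes in random order are uniform over the compositions of $N$ into $Q$ positive parts. Equivalently, they are independent geometric variables with parameter $u=Q/N$, conditioned to sum to $N$. The conditioning event has probability
$$u\Pr[\mathrm{Bin}(N,u)=Q]\ge u/(N+1)\ge N^{-2}.$$

Put $x=\tau_0\log N$. Each geometric variable exceeds $x/50$ with probability at least $e^{-2ux/50}\ge N^{-0.08}$. Since $Q\ge\sqrt N/2$, some family exceeds this size, except with probability $N^2e^{-N^{0.4}}$. Together with $P\ge1/K$, this proves the first claim.

In case (b), $Q\le N^{0.8}$. The probability that some six families share a label is at most $Q^6/K^5\le N^{-0.2}$. Otherwise, each label with $p_k\ge d(\tau_0)/250$ has a family of size at least $x/1250$. A geometric variable is this large with probability at most $2N^{-1/2500}$. By Chernoff's bound, at most $4QN^{-1/2500}$ families are this large, except with probability $N^2e^{-N^{0.4}}$. The second claim follows because $Q\,d(\tau_0)\le4\log N$. ∎

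#### One epoch

During the listening half, an agent hears each label $k$ an independent Poisson number of times, with mean $wp_k$. Agents therefore become witnesses for $k$ independently, each with probability $p_k\psi(p_k)$, where
$$\psi(x)=\frac{Gw^2x}{2(1+wx)},\qquad G=\prod_l(1+wp_l)e^{-wp_l}.$$
Put $\varepsilon=\sum_kp_k\psi(p_k)$ and $\phi=\psi/\varepsilon$. The function $\phi$ is increasing and concave. Since $\sum_kp_k\phi(p_k)=1$, we have $\phi(P)\ge1$.

Let $\kappa$ be the fraction of agents who become witnesses, and set
$$\theta=1-(1-\kappa)e^{-\kappa w},\qquad f(x)=1-\theta+\theta\phi(x).$$
Then $f$ is nondecreasing and $f(P)\ge1$. All one-epoch expectations below are conditional on the past, the starting displays and $\kappa$.

**Lemma 2.** The final frequency $p_k'$ has mean $\mu_k=p_kf(p_k)$, and
$$\mathbb E\,e^{\lambda(p_k'-\mu_k)}\le e^{8\sigma\mu_k\lambda^2}\qquad\text{for }|\lambda|\le1/(4\sigma).\tag{6}$$

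*Proof.* Let $z$ be the fraction of agents who are witnesses for $k$. Let $u(s)$ be the fraction who are non-witnesses displaying $k$ at time $s$ of the broadcast. Given $\kappa$, the witness set is uniform, and its labels are independent with law $(p_l\phi(p_l))_l$. Thus $Nz$ is binomial, $Nu(0)$ is hypergeometric, and the two are independent.

The process $u$ moves up by $1/N$ at rate $N(1-\kappa-u)(u+z)$ and down by $1/N$ at rate $Nu(1-u-z)$. Its drift is $(1-\kappa)z-\kappa u$. Hence
$$Y_k(s)=e^{-\kappa(w-s)}u(s)+\Big(1+(1-\kappa)\int_0^{w-s}e^{-\kappa v}\,dv\Big)z$$
is a martingale. It satisfies $Y_k(w)=p_k'$ and $\mathbb EY_k(0)=\mu_k$. Its jumps have size $e^{-\kappa(w-s)}/N$ and total rate at most $2N(u+z)$. Its variance rate is therefore at most $2Y_k/N$.

Put $\lambda(s)=\lambda/(1-2\lambda(w-s)/N)$, so that $\lambda'(s)=-2\lambda(s)^2/N$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $e^{\lambda(s)Y_k(s)}$ is a supermartingale.

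The moment generating function of a hypergeometric variable is at most that of the corresponding binomial [15, Theorem 4]. We may therefore bound that of $Y_k(0)$ as for a sum of independent variables in $[0,\sigma]$ with total mean $\mu_k$. This gives
$$\mathbb Ee^{\lambda p_k'}\le\mathbb Ee^{\lambda(0)Y_k(0)}\le\exp\big(\mu_k(\lambda(0)+\sigma\lambda(0)^2)\big).$$
Finally, $\lambda(0)\le\lambda+4\sigma\lambda^2$ and $|\lambda(0)|\le2|\lambda|$. ∎

The same proof applies at any intermediate time $s$ of the broadcast, with $e^{-\kappa s}$ in the definition of $\theta$.

#### A lead is preserved

Let $p_k(j)$ and $P_j$ be the frequencies and their maximum after $j$ epochs. Let $f_j$ be the function $f$ of the next epoch. Put $F_j=\prod_{i<j}f_i(P_i)$, which is nondecreasing in $j$.

**Lemma 3.** Suppose that $P_0\ge\rho_0$ and $A$ is large. With high probability, for all $i\le j$ and all $k$,
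$$P_j\ge0.9\,P_i\,\frac{F_j}{F_i},\qquad \frac{p_k(j)}{P_j}\le\frac{p_k(i)}{P_i}+0.1 .\tag{7}$$

*Proof.* Put $y_k(j)=p_k(j)/F_j$. Then
$$y_k(j+1)=y_k(j)\frac{f_j(p_k(j))}{f_j(P_j)}+\Delta_k(j),$$
where $\Delta_k(j)$ is a martingale difference. By (6), its conditional log moment generating function is at most $8\sigma y_k(j)\lambda^2$ for $|\lambda|\le1/(4\sigma)$.

Let $M_k(j)=\sum_{i<j}\Delta_k(i)$ and $M_*(j)=\sum_{i<j}\Delta_{k_i}(i)$, where $k_i$ is a leading label after $i$ epochs. The ratio of $f$-values is at most $1$, and it equals $1$ for a leading label. Therefore
$$y_k(j)-y_k(i)\le M_k(j)-M_k(i),\qquad \max_ky_k(j)\ge P_0+M_*(j).$$

At most $N$ labels are present, so there are at most $N+1$ martingales to control. Let $\eta=1/50$, and stop when any of them exceeds $\eta P_0$ in absolute value. Before that time, every $y_k$ is at most $2P_0$. The exponential maximal inequality with $\lambda=\pm\eta/(32\Sigma)$ bounds the probability of stopping by
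$$2(N+1)\exp\big(-\eta^2P_0/(64\Sigma)\big),$$
which is $o(1)$ by (5).

If we never stop, then $|P_j/F_j-P_0|\le\eta P_0$ and $y_k(j)\le y_k(i)+2\eta P_0$. These imply (7), because $(1-\eta)/(1+\eta)\ge0.9$ and $4\eta/(1-\eta)\le0.1$. ∎

#### Ties break

Call an epoch *regular* if it starts with $\rho/2\le P\le4\rho$ and has $\varepsilon/2\le\kappa\le2\varepsilon$.

If $\rho/2\le P\le4\rho$, then $wP\le0.04$ and $G\ge e^{-w^2P/2}\ge0.99$. Hence
$$w^2\rho/5\le\psi(P)\le2w^2\rho,\qquad w^2\rho^2/10\le\varepsilon\le\psi(P).$$
There are at most $N$ epochs. By (5) and Chernoff's bound, for large $A$, with high probability every epoch that starts with $P$ in this range is regular.

In a regular epoch, $(1+w)\kappa\le4\gamma$, so $(1+w)\kappa/2\le\theta\le(1+w)\kappa$. It follows that
$$\gamma/20\le\theta\phi(P)\le4\gamma\le10^{-3}.\tag{8}$$

The next lemma follows the strategy of [6]: noise creates a difference between two leading labels, and the mean dynamics amplifies it.

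**Lemma 4.** There is an absolute constant $C_1$ with the following property. Fix a level and two labels $k\ne l$. The probability that its first $\lceil C_1\gamma^{-1}\log^2N\rceil$ epochs are all regular and all start with $p_k,p_l\ge0.8P$ is at most $N^{-3}$.

*Proof.* Call such an epoch *tied*. Put $D=p_k-p_l$ and $v=\sigma\rho$. We claim that in a tied epoch $D'=gD+\zeta$, where $g$ is determined by the conditioning and
$$1+\gamma/100\le g\le1+8\gamma,\qquad \mathbb E\zeta=0,\qquad \mathbb E\zeta^2\ge cv,\qquad \mathbb E\zeta^4\le Cv^2.\tag{9}$$

*Mean.* On $[0.8P,P]$,
$$(x\phi(x))'=\phi(x)\frac{2+wx}{1+wx}\in[1.2\,\phi(P),\ 2\,\phi(P)].$$
The bounds on $g$ follow from the mean value theorem, the inequality $\phi(P)\ge1$ and (8).

*Fourth moment.* Apply (6) to both labels with $\lambda=\pm1/(4\sqrt v)$, using $\sigma\le\rho$ and $\mu_k,\mu_l\le5\rho$.

*Variance.* Assume $p_k\le p_l$, so that $p_k\le1/2$, and use the notation of Lemma 2. The martingale $Y_k-Y_l$ jumps by at least $1/(2N)$ in absolute value whenever a non-witness displaying $k$ hears another label. This happens at rate $Nu(1-u-z)$.

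Throughout the broadcast, (8) gives $\mathbb Eu\ge0.999p_k$ and $\mathbb E(u+z)\le1.001p_k$. Also, (6) gives $\operatorname{Var}(u+z)\le17\sigma p_k$. Thus
$$\mathbb E[u(1-u-z)]\ge\mathbb Eu-\mathbb E[(u+z)^2]\ge p_k/3 .$$
Hence $\mathbb E\zeta^2\ge wp_k/(12N)\ge cv$, which proves (9).

*Amplification.* Consider a block of $J=\lceil300\gamma^{-1}\log N\rceil$ epochs, conditional on the past. From the first epoch that is not tied, continue $D$ artificially with $g=1+\gamma$ and independent fair signs $\zeta=\pm\sqrt v$. Then (9) holds throughout the block. With $\Pi_j=g_0\cdots g_{j-1}$,
$$Z:=D_J/\Pi_J=D_0+\sum_{j<J}\zeta_j/\Pi_{j+1}.$$
Put $b^2=D_0^2+v/\gamma\ge N^{-2}$. Orthogonality of martingale differences gives $\mathbb EZ^2\ge cb^2$. The inequalities of Burkholder and Minkowski give
$$\|Z-D_0\|_4^2\le C\sum_j\|\zeta_j/\Pi_{j+1}\|_4^2\le Cv/\gamma,$$
so $\mathbb EZ^4\le Cb^4$. By the Paley–Zygmund inequality, $|Z|\ge cb$ with probability at least $c$.

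Since $\Pi_J\ge N^2$, this event implies $|D_J|>1$. That is impossible if every epoch of the block was tied. Repeating over $C\log N$ consecutive blocks proves the lemma. ∎

#### Reaching consensus

Work on the event where Lemmas 1 and 3 hold and every epoch with $\rho/2\le P\le4\rho$ is regular. Assume also that no pair of labels stays tied for the period in Lemma 4 at any long level. A union bound over $N^2$ pairs and $O(\log N)$ levels shows that all this holds with high probability.

We claim that $P$ exceeds $4\rho$ at some epoch boundary of each level. By induction and (7), $P\ge\rho/2$ throughout the level. Suppose that also $P\le4\rho\le2/3$ at all its boundaries, so that all its epochs are regular.

Call an epoch *clear* if, at its start, the labels with $p_k\le0.9P$ have total frequency at least $1/3$. Since $\phi(0.9P)\le0.91\phi(P)$, a clear epoch has
$$1=\sum_kp_k\phi(p_k)\le0.97\,\phi(P).$$
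By (8), $f(P)\ge1+\gamma/1000$ in such an epoch. But (7) shows that $F$ grows by a factor less than $9$ during the level. Hence fewer than $3000/\gamma$ of its epochs are clear.

*Long levels.* Some epoch after the period in Lemma 4 is not clear. Since $P\le2/3$, two labels exceed $0.9P$ at its start. By (7), both were at least $0.8P$ at the start of every earlier epoch. They were therefore tied throughout that period, a contradiction.

*Short levels.* By (7), any label exceeding $0.9P$ had frequency at least $0.8P_0\ge d(\tau_0)/250$ after the drift stage. By Lemma 1, the total frequency of such labels is at most
$$\frac{N^{-c}}{d(\tau_0)}\cdot4\rho_0\log^6N=o(1).$$
Every epoch is thus clear, again a contradiction.

At the last level $P$ exceeds $2/3$, so the epochs end with $P\ge0.6$. In the finish stage, Poisson tail bounds show that, with high probability, every agent hears the leading label more often than all others together. All agents adopt it. Afterwards they copy what they hear, which preserves consensus.

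#### The context is long enough

Break ties in the finish stage by recency, so that all rules are label-symmetric. An agent with context length $H$ displays the prescribed label whenever the context, the clock and its self-hearing times determine that label. Otherwise it displays its last entry. This policy is neutral. We show that, with high probability, the second case does not occur during the protocol. We may assume $H<\infty$.

An agent's earlier record becomes irrelevant in either of two situations:

- it hears a real message during the drift stage;
- it completes an epoch with no self-hearing and at least one real message in the broadcast half.

Its later displays are then determined by the record from that message, or from the start of that epoch, onward.

The protocol lasts at most $2\sqrt N$ rounds. With high probability, each agent therefore has at most three self-hearings, and fewer than $H$ real messages in every interval of length $H/2$. In particular, its whole record is in context until time $H/2$.

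Consider an interval with integer endpoints and length $\lfloor H/2\rfloor-1$. Epochs last at most $H/50$ rounds. Discard the at most two partial epochs, the at most three epochs with a self-hearing, and the final $O(\log N)$ rounds of the protocol. At least $H/6$ rounds of drift or broadcast remain. They contain a real message for the agent, except with probability $e^{-cH}$. Since $H\ge\log^2N$, a union bound over agents and intervals completes the proof. ∎

### A.3 Proof of Theorem 4: contexts without repetitions carry no information

**(a)** Condition on $B$ and all side information. Appendix A.1 applies under this conditioning.

If the context of agent $i$ contains a repeated label, then one of its at most $w$ entries has a non-null pointer. While the drift bound holds, each pointer is non-null with conditional probability at most $2pw$. By (2), the probability of a repetition is at most
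$$2pw^2+1/N\le1/\tau.$$

Given the time stamps, the law of the context is invariant under permutations of labels. Conditional on having no repetition, its labels are therefore a uniform tuple of distinct labels. The time stamps are independent of $B$ and the side information.

Thus the conditional law of the context is within total variation distance $1/\tau$ of one fixed law. Under that fixed law, a guess based on the context and $\xi_i$ succeeds with probability $1/2$.

**(b)** Let $\star$ be the consensus label. For $3\log N$ further rounds, an agent says $\star$ unless it knows that $B=1$. In that case it says a uniformly random other label. Any agent who hears a label other than $\star$ concludes that $B=1$. At the end, the remaining agents conclude that $B=0$.

If $B=0$, nobody errs. If $B=1$, the number $j$ of informed agents increases at rate $j(N-j)/N$. The time to inform everyone has mean at most $2\log N+2$ and variance $O(1)$. It is therefore below $3\log N$ with high probability. The context argument of Appendix A.2 is unchanged by these extra rounds. ∎

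### A.4 Proof of Theorem 5: a doubled label is a shared signal

An agent holds the uniform belief until it *commits* to a label. From then on its belief is concentrated on that label. It commits when the first of two events occurs:

- it hears a message $(k,k)$, and commits to $k$;
- a private alarm of rate $\delta/(9N\log N)$ rings, and it commits to its initial label.

This policy is neutral. The first alarm rings within $27\delta^{-2}\log N$ rounds, except with probability $\delta/3$. A second alarm rings in the next $3\log N$ rounds with probability at most $\delta/3$. The expected number of doubled messages from uncommitted speakers over the whole period is $O(\delta^{-2}N\log N/K)=o(1)$.

Outside these events, the first committed label spreads as in Appendix A.3. It reaches everyone within $3\log N$ rounds with high probability. Over this period, with high probability, every agent's whole record fits in its context. ∎
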